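# Hold-Sync: Hiding Response Volumes in Secure Outsourced Growing Databases by Delay Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private synchronization with an encrypted database that reveals the exact response volume of every query. The DP-Sync framework hides update patterns, but it supports such a database only if the database is first changed to conceal its volumes. We ask whether the owner can protect both updates and volumes merely by choosing which cached records to upload, and when. For selection workloads the answer is yes, and the cost is governed by the linear rank $k$ of the workload. Our strategy is $(\epsilon,\delta)$-differentially private against a server that sees every volume at each of $T$ time steps. It uploads no dummy records, and with high probability it is never more than $k\,\epsilon^{-2}\,\mathrm{polylog}(T/\delta)$ records behind. Protecting each class of indistinguishable records separately can cost $2^k$. We prove that the linear dependence on the rank is necessary for every workload, and that a single join query forces a logical gap of $\Omega(T^{1/3})$. The upper bound is information-theoretic: the strategy takes exponential time.

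## 1 Introduction

An owner who outsources a growing database reveals information through the times and sizes of the uploads, even when every record is encrypted. Wang, Bater, Nayak and Machanavajjhala [1] formalized this *update pattern* leakage and proposed DP-Sync. There, the owner keeps new records in a local cache and uploads noisy numbers of them, adding dummy records when the cache runs short. The number of records still in the cache is the *logical gap*.

DP-Sync needs the cooperation of the underlying database. Schemes in the leakage class that [1] calls L-1 hide their access patterns but reveal how many records match each query. These volumes can expose the dummies, so [1] requires an additional defense, such as padding the responses.

Consider a clinic that records $k$ yes/no symptoms for each visit, with a dashboard that retrieves the matching visits for each symptom once a minute. By subtracting consecutive volumes, the server learns the exact symptom counts of each uploaded batch. A dummy that matches no query does nothing to conceal them. If the clinic can neither modify the database nor insert fictitious visits, its only remaining freedom is to hold real visits back.

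Two simple approaches suggest themselves. The owner can sort visits by their symptom profile and control each profile with its own private counter. There are $2^k$ profiles, however, and this approach uploads almost nothing when all visits differ. Alternatively, the owner can treat each batch separately and permanently withhold some of its records to mask the rest. The withheld records then accumulate, and the gap grows polynomially with time.

We show that both losses can be avoided. Our contributions are as follows.

**Private synchronization under volume leakage.** We extend the model of [1] to a server that continually observes the exact volumes of a workload. Uploads are irrevocable, so each observation must be the true answer on a growing subset of the real data.

**A strategy whose gap is linear in the rank.** For every selection workload of rank $k$ and every stream, Hold-Sync is $(\epsilon,\delta)$-differentially private (Theorem 6). With probability at least $1-\delta$, its logical gap is at all times
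$$O\!\left(k\,\epsilon^{-2}\log^{7}T\,\log^{9}(T/\delta)\right)$$
(Theorem 4). To our knowledge, the best bound with polylogarithmic dependence on $T$ that follows from earlier work comes from one counter per profile. It has the number of profiles in place of $k$. For all pairwise conjunctions of $d$ Boolean attributes, we improve this factor from $2^d$ to $O(d^2)$.

**A lower bound for every workload.** For $\delta\le\epsilon/4$ and long enough streams, every private strategy has gap $\Omega(k\,\epsilon^{-1}\log(\epsilon/\delta))$ on some stream (Theorem 1). For fixed $\epsilon$, the rank therefore determines the optimal gap up to polylogarithmic factors.

**A separation between selections and joins.** The volume of one equi-join is a single number per time step, yet it forces a gap of $\Omega(T^{1/3})$ (Theorem 5).

These results concern what is achievable in principle. Hold-Sync is not computationally efficient, we have not optimized its logarithmic factors, and our two bounds differ by a factor of $1/\epsilon$ in addition to logarithms.

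## 2 Problem Statement

We seek a synchronization strategy that meets four requirements.

**R1-Private updates and volumes.** The update pattern and the entire history of response volumes are jointly differentially private.

**R2-No change to the database.** Responses are not padded, and no fictitious record matches a query.

**R3-Online and append-only.** Uploads depend only on the records received so far and are never withdrawn.

**R4-Small gap on every stream.** We assume nothing about the data. In particular, all records may have different profiles.

DP-Sync also asks for pure differential privacy, first-in-first-out order and eventual consistency. Section 5.1 shows that all three must be given up under R1 and R2.

## 3 Hold-Sync Description

### 3.1 Framework Overview

Hold-Sync uses real records as its source of noise. Suppose the owner sets aside a *reserve* of records and uploads each one on a fair coin toss. The volumes then receive a random vector. If shifting this vector by the contribution of a record $x$ changes its distribution only moderately, the reserve masks $x$. This can happen even when no reserve record resembles $x$.

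Following the binary tree mechanism [2, 3], we keep separate reserves for each dyadic time interval. A record enters at the root and descends while it is masked. It is uploaded when it passes a leaf. If it is detained on the way, it is released no later than the end of the last interval that it passed.

The difficulty is to build the reserves online. They must be small, they must mask their own members, and their membership must itself be insensitive to any one record. The last condition is delicate because a reserve record influences all later decisions in its interval.

### 3.2 Framework Components

**Exposure.** An entropy function measures how poorly a reserve masks a record. Adding an exposed record raises the entropy, and the entropy is bounded in terms of the rank.

**Sieves.** A sieve maintains one reserve. It lets masked records pass, and it recruits groups of records that mask one another. A record is recruited with a probability that decays exponentially in its exposure. This decay pays for all of its influence on later recruitment.

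**Gates.** A sieve bounds the likelihood ratio only by $O(\log^2T)$, and only in one direction. A gate assigns each record to one of many independent sieves, which turns this bound into differential privacy.

## 4 Hold-Sync Model

### 4.1 Growing Databases and Workloads

As in [1], a growing database is a stream $u_1,\dots,u_T$, where each $u_t$ is $\emptyset$ or one record from a universe $\mathcal X$. The initial database is empty, and $T\ge2$ is a power of two. Records are identified by their arrival times, so records with equal values are distinct elements. We write $S+x$ for $S\cup\{x\}$.

At time $t$, a strategy uploads a set $\gamma_t$ of cached records. It may add dummies, which match no query. Let $\hat{\mathcal D}_t$ be the set of real records uploaded by the end of step $t$.

A *selection workload* $\mathcal Q$ is a set of predicates $q:\mathcal X\to\{0,1\}$ known to the owner. Its *rank* $k\ge1$ is the dimension of their real linear span. Fix a basis $q_1,\dots,q_k\in\mathcal Q$, and define the *signature* of a record $y$ as
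$$v(y)=(1,q_1(y),\dots,q_k(y)).$$

### 4.2 Volume Leakage and Privacy Model

**Definition 1 (View).** The server's view consists of the update pattern $(|\gamma_t|)_{t\le T}$ and the volumes $\sum_{y\in\hat{\mathcal D}_t}q(y)$ for all $q\in\mathcal Q$ and $t\le T$.

If no dummies are used, the view is a function of the vectors $V_t=\sum_{y\in\hat{\mathcal D}_t}v(y)$.

Two distributions are *$(\epsilon,\delta)$-close* if the probability of each event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

**Definition 2 (Private strategy).** Two streams are neighbors if one is obtained from the other by replacing a record with $\emptyset$. A strategy is $(\epsilon,\delta)$-private if its views on any two neighbors are $(\epsilon,\delta)$-close.

Streams are fixed in advance. Throughout, $0<\epsilon\le1$ and $0\le\delta\le1/2$.

### 4.3 Evaluation Metrics

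The logical gap $LG(t)$ is the number of records received but not uploaded by the end of step $t$. It bounds the error of every counting query.

## 5 Record Synchronizing Algorithms

### 5.1 Naïve Strategies and Lower Bounds

We begin with a limit on all strategies. The proofs for this section and the next are in Appendix A.

**Theorem 1.** *Let $\mathcal Q$ have rank $k$, and let*
$$m=\min\left\{\lfloor T/k\rfloor,\ \left\lfloor \epsilon^{-1}\ln\left(1+\tfrac{\epsilon}{2\delta}\right)\right\rfloor\right\},$$
*where the second term is infinite if $\delta=0$. The following hold for every $(\epsilon,\delta)$-private strategy.*

*(a) On some stream, $\Pr[LG(T)\ge km/4]\ge1/3$.*

*(b) If $k\ge2$, there is a stream of $T$ records whose first record is uploaded with probability at most $\delta$.*

Part (a) shows that pure privacy forces a gap linear in $T$. Part (b) rules out eventual consistency. It also shows that a first-in-first-out strategy has gap $T$ with probability at least $1-\delta$.

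The theorem explains the failure of one counter per signature. That strategy is private even for the workload of all signature indicators, so (a) applies with the number of signatures in place of $k$.

Independent batches fail already for identical records that match a query. A batch of $b$ such records is uploaded in full with probability at most $\delta$, since the resulting volume is impossible with $b-1$ records. Waiting for a batch costs $b-1$, and the abandoned records cost $\Omega(T/b)$ in expectation. The resulting gap is $\Omega(\sqrt T)$.

### 5.2 The Hold-Sync Strategy

Assume $\delta>0$, and set
$$L=\log_2T+1,\qquad \lambda=\lceil100\ln(2T/\delta)\rceil,\qquad J=6\lambda^6,\qquad N=\lceil 2000L^4\lambda/\epsilon^2\rceil .$$
Let $r\le k+1$ be the dimension of the span of the signatures that occur in the stream. The strategy does not need to know $r$.

#### 5.2.1 Exposure

For a set $S$ of records, let $W_S=\sum_{y\in S}\xi_yv(y)$, where the $\xi_y\in\{0,1\}$ are independent fair coins. Let $f(S)$ be the Shannon entropy of $W_S$ in bits. Let $S^\circ$ contain each element of $S$ independently with probability $1/J$, and define
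$$h(S)=J\,\mathbb E f(S^\circ),\qquad h(F\mid S)=h(S\cup F)-h(S).$$
For $y\notin S$, the *exposure* of $y$ relative to $S$ is $\varphi(y\mid S)=h(\{y\}\mid S)$.

**Lemma 2.** *Let $x,y\notin S$ be distinct.*

*(a) $\varphi(y\mid S)$ lies in $[0,1]$ and does not increase as $S$ grows. Hence $h$ is monotone, and $h(F\mid S)\le\sum_{z\in F\setminus S}\varphi(z\mid S)$.*

*(b) $\varphi(y\mid S)-\varphi(y\mid S+x)=\varphi(x\mid S)-\varphi(x\mid S+y)\in[0,1/J]$.*

*(c) If $S$ consists of records of the stream, then $0\le h(S)\le M:=JrL$.*

Low exposure implies masking in the following one-sided sense.

**Lemma 3.** *If $x\notin S$ and $\varphi(x\mid S)\le1/4$, then for every set $O$,*
$$\Pr[W_S+v(x)\in O]\le4\Pr[W_S\in O]+e^{-\lambda}.$$

#### 5.2.2 Sieves

We use the soft threshold $\psi(z)=1/(1+e^{\lambda(\lambda z-2)})$. It satisfies
$$1-\psi(z)\le e^{-\lambda}\ \text{ for } z\le1/\lambda,\qquad\quad \psi(z)\le e^{2-\lambda z}\ \text{ for all } z. \tag{1}$$

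A sieve operates during one dyadic interval $I\subseteq\{1,\dots,T\}$ and may receive several records per step. It keeps a single reserve $C$, which is initially empty and only grows. Undecided records wait in pools.

**Algorithm 1: Sieve on an interval $I$**

- $\mathsf{Filter}(P)$. Test each $y\in P$, in order of arrival time, against the current reserve $C$. A test uses two independent coins with heads probability $\psi(\varphi(y\mid C))$.
  - If the first coin shows heads, remove $y$ from $P$ and *pass* it.
  - Otherwise toss the second coin. If it shows heads, move $y$ from $P$ to $C$.
- $\mathsf{Recruit}(P,a)$. Draw $F\subseteq P$ with probability proportional to
$$w(F)=a^{|F|}e^{-\lambda h(F\mid C)},$$
and move $F$ from $P$ to $C$.
- $\mathsf{Reduce}(P)$. Run $\mathsf{Filter}(P)$. Then, for $i=1,\dots,L-1$, run $\mathsf{Recruit}(P,a_i)$ with $a_i=2^i/T$, followed by $\mathsf{Filter}(P)$.
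- *At time $t\in I$.* Process the dyadic subintervals of $I$ that end at $t$, shortest first. The pool of $\{t\}$ consists of the records just received. The pool of a longer interval is formed by merging what remains of the pools of its two halves. Run $\mathsf{Reduce}$ on each pool when it is formed.

This schedule limits the number of decisions made about any record. A record takes part in at most $L$ calls of $\mathsf{Reduce}$, and so in at most $2L^2$ calls of $\mathsf{Filter}$ and $\mathsf{Recruit}$.

#### 5.2.3 Synchronization

**Algorithm 2: Hold-Sync**

Each dyadic interval $I$ has a *gate* consisting of $N$ independent sieves on $I$. A record that enters a gate goes to one of its sieves, chosen independently and uniformly. At time $t$:

1. If $u_t\ne\emptyset$, it enters the gate of the root $\{1,\dots,T\}$.
2. Run the gates of the intervals containing $t$, longest first. A record passed by a non-leaf gate immediately enters the gate of the child that contains $t$.
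3. For each dyadic interval $I$ that ends at $t$, shortest first:
   - upload every record that was passed by the gate of $I$ and is still cached;
   - upload each record in the reserves of that gate independently with probability $1/2$.

All uploads of step $t$ are sent together as $\gamma_t$. The coins of line 3 never affect a gate.

Define the *sum* of a sieve as
$$Y=\sum_{y\text{ passed}}v(y)+W_C,$$
where $C$ is its final reserve and $W_C$ uses the coins of line 3. Let $Y_I$ be the total of these sums over the gate of $I$.

The gates that a record enters form a path from the root. Hence the records uploaded by $I$ and its descendants are exactly those passed by the gate of $I$, together with those of its reserve records whose coins show heads. Their signatures sum to $Y_I$. If $\mathcal I_t$ is the partition of $\{1,\dots,t\}$ into maximal dyadic intervals, it follows that
$$V_t=\sum_{I\in\mathcal I_t}Y_I. \tag{2}$$

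**Theorem 4.** *On every stream, with probability at least $1-\delta/T$, Hold-Sync satisfies*
$$\max_{t\le T}LG(t)=O\!\left(r\,L^7\lambda^9/\epsilon^2\right).$$

The horizon need not be known. Run independent copies on consecutive epochs of lengths $2,4,8,\dots$. Each record affects one copy, so privacy is unchanged. The failure probabilities sum to at most $\delta$, and the bound at time $t$ gains a factor $O(\log t)$.

## 6 Connecting with Existing EDBs

**Selections.** Hold-Sync applies to any encrypted database whose leakage is determined by the update pattern, the queries and their response volumes. The analyst may issue any queries from $\mathcal Q$ at any times, provided these choices depend on the data only through earlier volumes. The leakage is then a post-processing of the view.

**Sums.** The form of the signatures is used only in Lemma 2(c). If the server instead observes $k$ sums of integer attributes of magnitude at most $U$, the same proofs apply with $M=O(Jk\log(TU))$. This covers response lengths measured in bytes.

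**Joins.** Suppose each record belongs to one of two tables and carries a key, where keys may repeat. At each step the server observes the size of the equi-join of the uploaded tables.

**Theorem 5.** *Let $\delta\le1/20$, and let $g\ge1$ be an integer with $200g^3\le T$. Every strategy that is $(\epsilon,\delta)$-private for this view satisfies $\Pr[\max_tLG(t)>g]>1/8$ on some stream.*

Theorem 4 therefore does not extend to all leakage functions with short outputs. In a join, later arrivals can probe an old record again and again.

## 7 Security Proofs

**Theorem 6.** *Hold-Sync is $(\epsilon,\delta)$-private.*

We analyze one sieve, then one gate, and then the tree. Throughout, $x$ is the record in which two inputs differ.

The *transcript* $\omega$ of a sieve lists all its decisions about records other than $x$. These are the outcomes of their tests and the sets $F\setminus\{x\}$ chosen by $\mathsf{Recruit}$. At each point of an execution, the transcript so far determines the pools and the reserve apart from $x$. Put $R=164L^2$.

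**Lemma 7.** *Fix the records other than $x$ that a sieve receives, and the times at which it receives them. Let $\mathbb P_0$ be the law of $(\omega,Y)$ without $x$. Let $\mathbb P_1$ be its law when $x$ is also received at a fixed time. Then for every event $O$,*
$$\mathbb P_1(O)\le R\,\mathbb P_0(O)+Re^{-\lambda/4}.$$

*Proof.* In this proof $C$ denotes the reserve with $x$ removed. The time at which $x$ is received determines at most $2L^2$ positions in the schedule where $x$ could be tested or recruited. Call them *slots*, and let $C_\tau$ be the value of $C$ just after slot $\tau$.

*Step 1: comparing transcripts.* Fix $\omega$. We split $\mathbb P_1(\omega)$ according to whether and when $x$ joins the reserve, and compare each decision with the corresponding one under $\mathbb P_0$.

While $x$ is outside the reserve, tests of other records have the same probabilities under both laws. Recruiting a given set that excludes $x$ is at most as likely under $\mathbb P_1$, because the set has the same weight and the normalizing sum can only be larger. Summing over the outcomes of the tests of $x$, we see that executions in which $x$ never joins contribute at most $\mathbb P_0(\omega)$.

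Now suppose that $x$ joins at slot $\tau$. The decisions before $\tau$ contribute a ratio of at most $1$. Slot $\tau$ contributes at most
$$e^2e^{-\lambda\varphi(x\mid C_\tau)}. \tag{3}$$
For a test, this follows from (1). For a recruitment, it follows from $w(F+x)=w(F)\,a\,e^{-\lambda\varphi(x\mid C\cup F)}$ and $a\le1$.

In a later recruitment, the presence of $x$ multiplies the weight of each set $F$ by
$$e^{\lambda[h(F\mid C)-h(F\mid C+x)]}=e^{\lambda[\varphi(x\mid C)-\varphi(x\mid C\cup F)]}\ge1 .$$
The normalizing sum thus does not decrease, and this factor bounds the ratio of the two probabilities. The exposure $\varphi(x\mid C)$ is nonnegative and never increases. The product of these factors over *all* later recruitments is therefore at most $e^{\lambda\varphi(x\mid C_\tau)}$, which cancels the second factor of (3).

Only the tests after $\tau$ remain. Let $\Lambda_\tau(\omega)$ be the product of their probability ratios, with reserve $C+x$ against reserve $C$. We have shown that
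$$\mathbb P_1(\omega)\le\mathbb P_0(\omega)\Big(1+e^2\sum_\tau\Lambda_\tau(\omega)\Big). \tag{4}$$

*Step 2: the later tests.* We claim that $\mathbb E_0[\Lambda_\tau^\lambda]\le e$. Work under $\mathbb P_0$ and condition on the history before a test of $y$. Write $\psi=\psi(\varphi(y\mid C))$ and
$$\Delta=\varphi(y\mid C)-\varphi(y\mid C+x)\in[0,1/J].$$
Adding $x$ raises the log-odds of each coin by $s=\lambda^2\Delta$. By Jensen's inequality, the probability ratio for a coin with outcome $b\in\{0,1\}$ is
$$\frac{e^{sb}}{1-\psi+\psi e^s}\le e^{s(b-\psi)}.$$
Let $b_1,b_2$ be the two coins. The ratio for the whole test is at most $e^{sX}$, where
$$X=(b_1-\psi)+(1-b_1)(b_2-\psi).$$
Let $\chi=(1-b_1)b_2$ indicate that $y$ joins the reserve, and put $\nu=\psi(1-\psi)$. Then $X\le1$, $\mathbb EX=0$, $\mathbb EX^2\le2\nu$ and $\mathbb E\chi=\nu$.

Set $Z=\lambda sX-\Delta\chi$. We have $Z\le\lambda^3/J\le1$, $\mathbb EZ=-\Delta\nu$, and
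$$\mathbb EZ^2\le4\lambda^6\Delta^2\nu+2\Delta^2\nu\le J\Delta^2\nu\le\Delta\nu .$$
Since $e^z\le1+z+z^2$ for $z\le1$, it follows that $\mathbb Ee^Z\le1$. Applying this successively to the tests after $\tau$ gives
$$\mathbb E_0\Big[\Lambda_\tau^\lambda\,e^{-\sum\Delta\chi}\Big]\le1 .$$
By Lemma 2(b), $\Delta\chi$ is exactly the amount by which the test lowers $\varphi(x\mid C)$. Hence $\sum\Delta\chi\le1$, which proves the claim.

In particular, $\mathbb E_0[\Lambda_\tau\mathbf 1\{\Lambda_\tau>e\}]\le e^{2-\lambda}$. Together with (4), this shows that every function $G(\omega)\in[0,1]$ satisfies
$$\mathbb E_1G\le41L^2\,\mathbb E_0G+110L^2e^{-\lambda}. \tag{5}$$

*Step 3: the sum.* Call an execution *unsafe* if $x$ passes or joins at a slot $\tau$ with $\varphi(x\mid C_\tau)>1/4$. At a given test this has probability at most $2e^{2-\lambda/4}$, by (1). At a given recruitment it has probability at most $e^{-\lambda/4}$, by the formula for $w(F+x)$. So an execution is unsafe with probability at most $30L^2e^{-\lambda/4}$.

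Condition on $\omega$ and on the decisions about $x$. Then $Y=c(\omega)+W_C+\beta v(x)$. Here $c(\omega)$ is the sum over the passed records other than $x$, $C$ is the final reserve without $x$, and $\beta\in\{0,1\}$ is independent of $W_C$. In a safe execution, either $\beta$ is identically $0$, or $\varphi(x\mid C)\le1/4$ by Lemma 2(a).

Let $G(\omega)=\mathbb P_0(O\mid\omega)$. By Lemma 3, the conditional probability of $O$ in a safe execution is at most $4G(\omega)+e^{-\lambda}$. Now (5) yields
$$\mathbb P_1(O)\le164L^2\,\mathbb P_0(O)+441L^2e^{-\lambda}+30L^2e^{-\lambda/4}\le R\,\mathbb P_0(O)+Re^{-\lambda/4}.\qquad\square$$

The *output* of a gate consists of the sieve assignments of the records other than $x$, together with the pair $(\omega,Y)$ of each sieve.

**Lemma 8.** *Fix the other records that enter a gate and their entry times. The output laws without $x$, and with $x$ entering at any fixed time, are $(\epsilon/L,\delta/L)$-close.*

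*Proof.* The assignments of the other records have the same law in both cases, so we condition on them. Let $\mu_j$ and $\mu_j'$ be the laws for sieve $j$ without and with $x$. The two output laws are
$$\mu=\bigotimes_j\mu_j,\qquad \mu'=\frac1N\sum_j\mu_j'\otimes\bigotimes_{i\ne j}\mu_i .$$

Put $\delta_1=Re^{-\lambda/4}$. By Lemma 7, the total mass by which $\mu'_j$ exceeds $R\mu_j$ is at most $\delta_1$. Since $R\ge1$, we can move this mass to obtain a distribution $\tilde\mu_j\le R\mu_j$. Replacing each $\mu_j'$ by $\tilde\mu_j$ changes $\mu'$ into a law $\tilde\mu$ at total variation distance at most $\delta_1$.

The density of $\tilde\mu$ relative to $\mu$ is $\rho=N^{-1}\sum_j\tilde\mu_j/\mu_j$. Under $\mu$, the summands are independent, lie in $[0,R]$ and have mean $1$. With $\alpha=\epsilon/(2L)$, the Chernoff bound gives
$$\mu(|\rho-1|>\alpha)\le2e^{-\alpha^2N/(3R)}\le2e^{-\lambda}.$$
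Therefore, for every event $O$,
$$\mu'(O)\le(1+\alpha)\mu(O)+2Re^{-\lambda}+\delta_1,\qquad \mu(O)\le\frac{\mu'(O)+\delta_1}{1-\alpha}+2e^{-\lambda}.$$
Both multiplicative factors are at most $e^{\epsilon/L}$. Both additive terms are at most $3\delta_1$, and $3\delta_1\le\delta/L$ by the choice of $\lambda$. $\square$

*Proof of Theorem 6.* We use adaptive composition [4] in the following form. Suppose two laws of $(O_1,\dots,O_L)$ have $(\epsilon',\delta')$-close conditional laws for $O_j$, for every $j$ and every value of the preceding coordinates. Then the two laws are $(L\epsilon',L\delta')$-close.

Let $O_j$ collect the outputs of all gates on level $j$ of the tree, with the root on level $1$. No gate affects a higher level, so we may generate the levels in order. The values $O_1,\dots,O_{j-1}$ determine which records other than $x$ enter level $j$, and when.

On the stream containing $x$, condition further on whether and when $x$ enters level $j$. The gates of that level use fresh, independent randomness, and at most one of them receives $x$. By Lemma 8, the law of $O_j$ is $(\epsilon/L,\delta/L)$-close to its law without $x$. Closeness to a fixed law is preserved by mixtures, so we may remove the extra conditioning.

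Composition shows that the two laws of $(O_1,\dots,O_L)$ are $(\epsilon,\delta)$-close. By (2), the view is a function of these outputs. $\square$

## 8 Related Work

**Encrypted databases and volume leakage.** The synchronization model, the logical gap and the class L-1 are due to Wang et al. [1]. Kellaris et al. [5] show that volumes alone permit reconstruction attacks. Differentially private defenses [6, 7] enlarge responses or intermediate results, which R2 excludes.

**Privacy under continual observation.** Identity (2) is the decomposition of the binary tree mechanism [2, 3]. Chan, Chung, Maggs and Shi [8] use private prefix sums to decide how many buffered items to release, which is essentially our problem with a single signature. Tight lower bounds for continual counting were recently proved in [9, 10]. A counter may add arbitrary noise, whereas our noise must be supplied by records that have arrived and are still cached. The repeated probing in Theorem 5 is in the spirit of the lower bounds of Jain et al. [11].

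**Privacy by sampling and suppression.** Chaudhuri and Mishra [12] and Li, Qardaji and Su [13] obtain one-time privacy from sampling when rare values are few or are suppressed. They protect a record with other copies of its value. Kaplan et al. [14] privately find a subspace of the span of the data that misses $O(d^2\epsilon^{-1}\log(d/\delta))$ points in dimension $d$. Moran and Yan [15] improve the dependence on the dimension with an exponential mechanism that rewards coverage and favors small subspaces. Their mechanism is the closest relative of $\mathsf{Recruit}$ that we know. These works make one release, and they do not need to realize a sequence of outputs by nested subsets of the data.

**Techniques.** Submodularity of the entropy of independent sums is known [16]. Lemma 3 combines the Bernoulli-part decomposition underlying Mineka's coupling [17] with binomial noise [18]. The weights in $\mathsf{Recruit}$ are those of the random-cluster model [19], with entropy in place of rank. The pool schedule is the logarithmic method [20]. Charging privacy loss to a decreasing quantity goes back to Gupta et al. [21], and Lemma 8 is a form of amplification by random allocation [22]. Our main technical contribution is the online sieve, together with its privacy and size analyses.

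## 9 Conclusion

By delaying uploads alone, an owner can make the exact volumes of a selection workload differentially private at all times. The optimal logical gap is the rank of the workload, up to factors polynomial in $1/\epsilon$ and $\log(T/\delta)$. For a join, a polynomial dependence on $T$ is unavoidable. We have not determined whether the factor $\epsilon^{-2}$ can be reduced to $\epsilon^{-1}$ under continual observation, or whether the exponent $1/3$ for joins is optimal.

## A Theorem Proofs

### A.1 Proof of Theorem 1

Choose $z_1,\dots,z_k\in\mathcal X$ whose vectors $(q_1(z_j),\dots,q_k(z_j))$ are linearly independent. On a stream that uses only these values, the final volumes determine the number $n_j$ of uploaded copies of each $z_j$.

(a) Take a stream with $m$ copies of each $z_j$. Fix $j$, and let $\pi_i$ be the probability that $n_j\ge1$ when only the first $i$ copies of $z_j$ are kept. Then $\pi_0=0$ and $\pi_{i+1}\le e^\epsilon\pi_i+\delta$, so
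$$\pi_m\le\delta\,\frac{e^{m\epsilon}-1}{e^\epsilon-1}\le\frac12 .$$
Thus at most $km/2$ records are uploaded in expectation. By Markov's inequality, more than $3km/4$ are uploaded with probability at most $2/3$.

(b) Take one copy of $z_1$ followed by $T-1$ copies of $z_2$. The event $n_1\ge1$ is impossible without the first record, so it has probability at most $\delta$. $\square$

### A.2 Proof of Lemma 2

We have
$$f(S+y)-f(S)=\mathrm I\big(\xi_y;\,W_S+\xi_yv(y)\big).$$
This mutual information lies in $[0,1]$. Enlarging $S$ adds an independent vector to the second argument, which cannot increase it. Conditioning on whether $y$ is sampled gives
$$\varphi(y\mid S)=\mathbb E\big[f(S^\circ+y)-f(S^\circ)\big], \tag{6}$$
and (a) follows.

Both differences in (b) equal $h(S+x)+h(S+y)-h(S)-h(S+x+y)$. Adding $x$ to $S$ changes the random set in (6) only with probability $1/J$, which gives the upper bound.

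For (c), some $r$ coordinates determine every vector in the span of the signatures. Each coordinate of a subset sum lies in $\{0,\dots,T\}$. Hence $f\le r\log_2(T+1)\le rL$. $\square$

### A.3 Proof of Lemma 3

Write $v=v(x)$. Assign each element of $S$ independently and uniformly to one of $J$ classes $S_1,\dots,S_J$. Call a class *good* if $f(S_j+x)-f(S_j)\le1/2$. Each class is distributed as $S^\circ$, so by (6) and Markov's inequality it is good with probability at least $1/2$. Fix a partition with at least $J/2$ good classes.

Let $\mu$ be the law of $W_{S_j}$ for a good class. Define $\kappa(z)=\min\{\mu(z),\mu(z+v)\}$ and $o=\sum_z\kappa(z)$. The best guess of $\xi_x$ from $W_{S_j}+\xi_xv$ errs with probability $o/2$, while the conditional entropy of $\xi_x$ is at least $1/2$. The binary entropy of $1/10$ is less than $1/2$, so Fano's inequality gives $o\ge1/5$.

We have $\mu(z)\ge(\kappa(z)+\kappa(z-v))/2$. We can therefore sample from $\mu$ as follows. With probability $o$, draw a point from $\kappa/o$ and add $v$ times a fresh fair coin. Otherwise, draw from the normalized remainder.

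Doing this independently for the good classes represents $W_S$ as $W'+bv$. Here $K$ is the number of fresh coins used, and conditionally on $(W',K)$ we have $b\sim\mathrm{Bin}(K,1/2)$. The variable $K$ is a sum of independent indicators with total mean at least $J/10$. Hence $K\ge J/20\ge4$ except with probability $e^{-J/80}$.

For such $K$ and every integer $0\le i\le3K/4$,
$$\frac{\Pr[b+1=i+1]}{\Pr[b=i+1]}=\frac{i+1}{K-i}\le4 .$$
Hoeffding's inequality gives $\Pr[b>3K/4]\le e^{-K/8}\le e^{-J/160}$. Averaging over $(W',K)$ proves the lemma, since $2e^{-J/160}\le e^{-\lambda}$. $\square$

### A.4 Proof of Theorem 4

Put $\eta=1/\lambda$. For a set $F$ disjoint from $C$, define its *base* relative to $C$ greedily. Start with $A=\emptyset$, scan $F$ in order of arrival, and add $y$ to $A$ whenever $\varphi(y\mid C\cup A)>\eta$. By Lemma 2(a), the final set $A$ satisfies
$$|A|\le\lambda\,h(F\mid C),\qquad \varphi(y\mid C\cup A)\le\eta\quad\text{for all }y\in F\setminus A. \tag{7}$$

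**Three likely events.** Consider a call $\mathsf{Recruit}(P,a)$ that starts with reserve $C$. For $A,F\subseteq P$ and $B\subseteq P\setminus F$, define
$$\mathrm{cl}(A)=\{y\in P\setminus A:\ \varphi(y\mid C\cup A)\le\eta\},$$
$$U(F,B)=\{y\in P\setminus(F\cup B):\ \varphi(y\mid C\cup F)>\eta\ge\varphi(y\mid C\cup F\cup B)\}.$$
We use the following events. In the last two, $F$ is the recruited set and $A$ is its base.

- **(E1)** In every test, a record with exposure at most $\eta$ passes.
- **(E2)** In every recruitment, $|F|\le|A|+2a|\mathrm{cl}(A)|+4\lambda(|A|+1)$.
- **(E3)** In every recruitment, $a|U(F,B)|\le16\lambda(|A|+|B|)$ for all $B\subseteq P\setminus F$.

We show that, conditionally on the past, each event fails at a given test or recruitment with probability at most $e^{-\lambda}$. For (E1) this is (1).

*Event (E2).* Since $h$ is monotone, $w(F)\le a^{|S|}w(F\setminus S)$ for $S\subseteq F$. Hence $\Pr[S\subseteq F]\le a^{|S|}$. For any fixed $X\subseteq P$, this gives
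$$\mathbb E\,2^{|F\cap X|}=\sum_{S\subseteq X}\Pr[S\subseteq F]\le e^{a|X|}.$$
By Markov's inequality, $\Pr[|F\cap X|>2a|X|+2z]\le e^{-z}$ for $z\ge0$. Apply this for every fixed $A\subseteq P$, with $X=\mathrm{cl}(A)$ and $z=2\lambda(|A|+1)$. The failure probabilities sum to at most $e^{-2\lambda}(1+e^{-2\lambda})^T\le e^{-\lambda}$. The actual base satisfies $F\setminus A\subseteq\mathrm{cl}(A)$ by (7), and (E2) follows.

*Event (E3).* For each $F$ that violates (E3), choose one witness $B$. It is nonempty because $U(F,\emptyset)=\emptyset$. Fix $A$ and $B$, and let $\mathcal F$ be the family of violating sets with base $A$ and witness $B$. For $F\in\mathcal F$ and $S\subseteq U(F,B)$, Lemma 2(a) gives
$$h(F\cup B\cup S\mid C)\le h(F\mid C)+|B|+\eta|S|.$$
Since $a\ge1/T\ge e^{-\lambda}$, we obtain
$$w(F\cup B\cup S)\ge w(F)\,e^{-2\lambda|B|}(a/e)^{|S|}.$$

The map $(F,S)\mapsto F\cup B\cup S$ is injective. Indeed, relative to $C\cup A$, the elements of $F\setminus A$ have exposure at most $\eta$ by (7). The elements of $S$ have exposure greater than $\eta$, because $A\subseteq F$. So the union, together with the fixed sets $A$ and $B$, determines $F$ and $S$.

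Using $1+a/e\ge e^{a/4}$ for $0\le a\le1$, we conclude that
$$\sum_{F'\subseteq P}w(F')\ \ge\ \sum_{F\in\mathcal F}w(F)\,e^{-2\lambda|B|}e^{a|U(F,B)|/4}\ \ge\ e^{2\lambda(|A|+|B|)}\sum_{F\in\mathcal F}w(F).$$
Thus $\Pr[F\in\mathcal F]\le e^{-2\lambda(|A|+|B|)}$. Summing over all $A$ and all nonempty $B$ gives at most $(1+e^{-2\lambda})^{2T}-1\le e^{-\lambda}$.

Each record enters at most $L$ sieves. The whole execution therefore contains at most $2TL^3$ tests and recruitments from nonempty pools. Empty pools satisfy the events trivially. So (E1)–(E3) all hold except with probability $4TL^3e^{-\lambda}\le\delta/T$, and we assume them from now on.

**The reserve is small.** Consider one call of $\mathsf{Reduce}$. Let $F_i$ be the set recruited with parameter $a_i$, and let $A_i$ be its base. Let $G_i$ be the set added to the reserve by the following $\mathsf{Filter}$. Let $G_0$ be the set added by the initial $\mathsf{Filter}$, and put $A_0=\emptyset$. We claim that
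$$|F_i|\le73\lambda\big(|A_i|+|G_{i-1}|+|A_{i-1}|\big). \tag{8}$$

Put $B=A_i\cup G_{i-1}$, and take $\mathrm{cl}(A_i)$ in the $i$-th recruitment. Every record of that pool survived the preceding $\mathsf{Filter}$. By (E1) and Lemma 2(a), its exposure exceeded $\eta$ when that $\mathsf{Filter}$ began. If $B=\emptyset$, it follows that $\mathrm{cl}(A_i)=\emptyset$, and so $F_i=\emptyset$.

Suppose instead that $|B|\ge1$. For $i\ge2$, the same observation gives $\mathrm{cl}(A_i)\subseteq U(F_{i-1},B)$, where $U$ refers to the previous recruitment. Since $a_i=2a_{i-1}$, event (E3) yields
$$a_i|\mathrm{cl}(A_i)|\le32\lambda(|A_{i-1}|+|B|).$$
This also holds for $i=1$, where the left side is at most $2$. Substituting into (E2) gives
$$|F_i|\le|B|+64\lambda(|A_{i-1}|+|B|)+8\lambda|B|,$$
which proves (8).

By (7), recruiting $F_i$ raises $h(C)$ by at least $\eta|A_i|$. By (E1), each record added by a test raises $h(C)$ by more than $\eta$. Since $h(C)\le M$, the sizes of all the sets $A_i$ and $G_i$, over the entire life of the sieve, sum to at most $\lambda M$. Summing (8) over all calls gives
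$$|C|\le146\lambda^2M+\lambda M\le147\lambda^2M .$$

**The pools are small.** The last recruitment of a call of $\mathsf{Reduce}$ has $a=1$. Let it start with reserve $C$ and choose $F$, with base $A$. Let $P'$ be the pool left after the final $\mathsf{Filter}$, and let $B$ be the base of $P'$ relative to $C\cup F$.

By (7), $|A|+|B|\le\lambda M$. By (E1) and (7), $P'\setminus B\subseteq U(F,B)$. Event (E3) now gives $|P'|\le17\lambda^2M$.

At the end of a step, a sieve stores at most $L$ pools, one for each maximal dyadic interval in the elapsed part of its interval. Its pools and reserve thus contain $O(L\lambda^2M)$ records.

**The gap.** Consider a record that is cached at the end of step $t$, and let $I$ be the interval of the last gate it entered. The record lies in a pool or a reserve of that gate. If $I$ is not the root, the record was passed by the gate of the parent of $I$. That parent cannot have ended, since it would have uploaded the record. Hence $I$ is the root or a child of an interval containing both $t$ and $t+1$.

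There are at most $2L$ such intervals $I$. Therefore
$$LG(t)\le2L\cdot N\cdot O(L\lambda^2M)=O(rL^7\lambda^9/\epsilon^2).\qquad\square$$

### A.5 Proof of Theorem 5

Call an execution *good* if its gap never exceeds $g$. Suppose that, on every stream, the execution is good with probability at least $7/8$.

Define a stream $\mathcal D$ as follows. First, the left table receives one record $x_i$ for each key $i=1,\dots,8g$. Then come $8g$ *sweeps*, each consisting of $8g$ *phases*. In phase $i$ of a sweep, the right table receives $2g+1$ records with key $i$. This takes $8g+64g^2(2g+1)\le200g^3$ steps, and the remaining steps are empty.

In a good execution, at most $g$ left records are cached at time $8g$. By averaging, there is a key $i$ such that, with probability at least $3/4$, the execution on $\mathcal D$ is good and $x_i$ is uploaded by time $8g$. Let $\mathcal D'$ be $\mathcal D$ without $x_i$. Consider the test that picks a sweep uniformly at random and accepts if the join size grows by more than $g$ during its phase $i$.

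In a good execution on $\mathcal D$, at least $g+1$ of the records of this phase are uploaded within the phase. If $x_i$ is already uploaded, each of them increases the join size. So the test accepts with probability at least $3/4$.

In a good execution on $\mathcal D'$, at most $g$ left records are uploaded after time $8g$. The chosen sweep contains such an upload with probability at most $1/8$. If it contains none, the join grows during phase $i$ only through right records with other keys. All of these were cached when the phase began, so there are at most $g$ of them, and each adds at most one. The test therefore accepts on $\mathcal D'$ with probability at most $1/8+1/8$.

Privacy would give $3/4\le e/4+1/20$, which is false. $\square$
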